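# Robust Predictions Have Small Trigger Sites: Single-Input Backdoor Localization for Independent Pixels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dispersion-guided localization assumes that a robust backdoor is carried by a small part of the input that keeps working on other backgrounds. We prove a form of this assumption for every classifier on images with independent pixels. Call a prediction $k$-robust if no random perturbation that changes each pixel with probability below $1/k$ is sure to overturn it. Outside a set of inputs of probability $2^{-\ell}$, every $k$-robust input has a site of $O(k^2\ell^2/\varepsilon)$ pixels with the following property. On a $1-\varepsilon$ fraction of clean backgrounds, copying $O(k\ell/\varepsilon)$ of these pixels, chosen according to the background, transfers the prediction. For monotone classifiers one fixed overlay suffices, so the dispersion of the output collapses. The bounds do not depend on image size or architecture, and their dependence on $k$ is optimal for our thresholding rule. The site can be computed from one subgradient when the score is convex, and with an exact weighted sparse-attack oracle in general. The theorem also gives a corrected form of the $\ell_\infty$ Talagrand inequality conjectured by Lovett and Zhang. The proof adapts the determinant method behind the recent solution of the Aaronson–Ambainis conjecture to robustness on only one side of the decision boundary.**

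***Index Terms*—Backdoor attacks, trigger localization, background invariance, fractional certificates, concentration of measure**

## I. Introduction

A backdoored classifier behaves normally until its input carries a trigger [2]. Masba, Nishino and Liu [1] locate the trigger from a single poisoned image. They paste each of its windows onto clean backgrounds and keep the window whose representation varies least. Their premise, called *feature invariance*, is that a robust trigger overrides the background.

For a fixed patch that always fires, some part of the image overrides the background by definition. For the distributed and adaptive triggers that [1] leaves open, this is far from clear. The location and content of a trigger may depend on its host image. The model may also check the trigger against faint features spread over the whole host. Such a backdoor might resist diffuse perturbation while no small part of it works elsewhere.

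We show that, for independent pixels, this can happen only on a very rare set of inputs. Robustness at an input is equivalent to the existence of a soft mask of small total weight. The pixels where the mask is large form a site from which the prediction can be transferred to almost any background. This holds even when the other pixels carry most of the mask's weight, so that the mask itself certifies nothing about the pasted image.

The contributions, all for independent pixels, are:

- **A localization theorem for arbitrary classifiers.** At fixed error levels, almost every $k$-robust input has a site of $O(k^2)$ pixels. Some $O(k)$ of them, depending on the background, transfer its label (Theorem 1).
- **Variance collapse.** The dependence on the background disappears if the classifier is monotone, or if the non-negligible mask pixels follow a fixed template (Theorem 2).
- **Coverage of adaptive attacks.** The conclusions hold for poisoned distributions of bounded density, at a cost polynomial in the logarithm of the density bound. This includes sparse triggers that depend arbitrarily on the host (Corollary 1).
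- **A one-sided $\ell_\infty$ concentration inequality.** The Lovett–Zhang conjecture [9] is false as stated [11]. We prove a polynomial version with influential coalitions in place of influential variables (Corollary 2).

These are structural results. We do not give an efficient black-box algorithm for arbitrary models. For arbitrary models, our bound on the size of a *fixed* patch is exponential in $k$ (Proposition 2).

## II. Related Work

### A. Transplant-based and Mask-based Detection

SentiNet [3] and dispersion-guided localization [1] test a region by pasting it onto clean images. Neural Cleanse [4] optimizes a soft mask with an $\ell_1$ penalty. The theorem in [1] compares the variances of clean and poisoned samples in a two-layer CNN with a fixed patch. It does not address whether a transferable region exists for other attacks.

### B. Provable Attacks, Defenses and Explanations

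Goldwasser et al. [5] construct undetectable backdoors whose triggers depend on the host. Later work [6] removes backdoors without locating them when the true labels are close to a Fourier-heavy or polynomial function. A sub-image that preserves a prediction on random backgrounds is known in explainability as an anchor [7].

### C. Certificates and Concentration

Talagrand's inequality [8] controls masks of small $\ell_2$ norm. Masks of small $\ell_1$ norm are called fractional certificates. Lovett and Zhang [9] conjectured that small fractional certificates on one side of a Boolean function force an influential variable. The Tribes function refutes this [11].

Turturean [10] proved the Aaronson–Ambainis conjecture through an inequality that assumes certificates on *both* sides; see also [11], [12]. Bansal, Lovett and Sinha [13] derive concentration and decision-tree bounds under a two-sided hypothesis. They also show that bounds in terms of averaged certificates fail under a one-sided one. Backdoors are one-sided, since the attacker has no reason to make the other predictions robust.

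One-sided certificates do bound average sensitivity; see [14, App. J]. Structure theorems based on that quantity, such as Friedgut's junta theorem [15] and recent DNF approximations [16], have exponential size bounds.

### D. Positioning of This Work

To our knowledge, Theorem 1 is the first structure theorem with polynomial bounds under one-sided fractional certificates.

The algebraic method is Turturean's, and Step 1 of Lemma 1 is a determinant form of his boundary bound. A weaker coalition statement can also be extracted from the coupling in [13, Lemma 2.2]. Averaging over level sets and iterating an isoperimetric inequality are standard, and appear in [12], [13].

We add two steps. We truncate the row operations at low degree, so that only *local* robustness is needed and only few pixels are transferred. We also show that failure of transfer passes from an input to its entire neighborhood, which allows the bound to be iterated.

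## III. Methodology

### A. Model and Attack Specification

Images lie in $\Omega^n$, where $\Omega$ is finite. Clean images follow a product distribution $D=D_1\times\cdots\times D_n$. The classifier $f$ is arbitrary, and $A\subsetneq\Omega^n$ is the set of images that receive the target label.

Write $\Delta(x,w)=\{i:x_i\ne w_i\}$ and $q(S)=\sum_{i\in S}q_i$. Let $y[T\leftarrow x]$ be the image $y$ with its pixels in $T$ replaced by those of $x$.

An input $x$ is **$k$-fragile** if some random image $W$ satisfies $W\notin A$ surely and $\Pr[W_i\ne x_i]<1/k$ for every $i$. The changes may be correlated and may depend on $f$ and $x$. Otherwise $x$ is **$k$-robust**.

A **certificate** for $x$ is a mask $q\in[0,\infty)^n$ such that

$$q(\Delta(x,w))\ge1\quad\text{for every }w\notin A.\tag{1}$$

Its **mass** is $\sum_iq_i$. The indicator of a $k$-pixel trigger that always fires is a certificate of mass $k$. In general, a certificate may be positive on every pixel.

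### B. Trigger Site Localization Algorithm

Fix $k\ge1$, $\varepsilon\in(0,1)$ and an integer $\ell\ge1$. Put

$$r=\Big\lceil\frac{8k\ell}{\varepsilon}\Big\rceil,\qquad\tau=\frac1{4\ell r},\qquad H_q=\{i:q_i>\tau\}.\tag{2}$$

We call $H_q$ the **site** of $q$. If $q$ has mass at most $k$, then

$$|H_q|<k/\tau\le36k^2\ell^2/\varepsilon.\tag{3}$$

**Algorithm 1** Trigger Site Localization

**Require:** classifier $f$, one input $x\in A$, parameters $k,\varepsilon,\ell$
**Ensure:** a site, or a report that $x$ is $k$-fragile

1. **Mask computation.** Minimize the mass of $q$ subject to (1).
2. **Fragility test.** If the minimum exceeds $k$, report that $x$ is $k$-fragile.
3. **Thresholding.** Otherwise return $H_q$ and the values of $x$ on it.

### C. Implementation Framework

Step 1 is a linear program in $n$ variables. Its separation problem asks for a label-changing perturbation of weighted cost below one. With an exact solver for that problem, the ellipsoid method needs polynomially many calls. A heuristic attack gives no guarantee.

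The theorems apply to *every* certificate of mass at most $k$, so optimization can sometimes be skipped. Suppose $\Omega\subset[0,1]$ and $A=\{g>0\}$ for a convex score $g$ on $\mathbb R^n$. Examples are ReLU CNNs of any depth, with max or average pooling, whose weights after the first layer are nonnegative. If $a$ is a subgradient at $x\in A$ and $w\notin A$, then

$$0\ge g(w)\ge g(x)-\sum_{i\in\Delta(x,w)}|a_i|.$$

Hence $q_i=|a_i|/g(x)$ is a certificate of mass $\|a\|_1/g(x)$, and its site is a thresholded saliency map.

### D. Theoretical Results

All proofs are in the Appendix. We first connect robustness to masks.

**Proposition 1.** *An input is $k$-robust if and only if it has a certificate of mass at most $k$.*

Classical concentration already turns a mask into a patch, at exponential cost.

**Proposition 2.** *Let $\delta\in(0,1)$ and $\Lambda=32k^2\ln\frac{2(n+1)}{\varepsilon\delta}$. Outside a set of $D$-probability at most $\delta$, every $k$-robust $x$ has a set $H$ with $|H|\le k\Lambda^{\lceil2k\rceil}$ and $\Pr_{y\sim D}[y[H\leftarrow x]\in A]\ge1-\varepsilon$.*

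The loss comes from a union bound. At a threshold $\theta$, the pixels of weight at most $\theta$ give a tail bound $\exp(-\Omega(1/(k\theta)))$. However, the set of heavier pixels depends on $x$ and has up to $(n+1)^{k/\theta}$ possible values. The count overwhelms the tail at every threshold, so the proof must search through about $2k$ scales for a gap in the weights. The main theorem avoids this union bound.

**Theorem 1** (Robust predictions have small trigger sites)**.** *Let $D$ be a product distribution, let $A\subsetneq\Omega^n$ be arbitrary, and take the parameters in (2). There is a set $E$ with $D(E)\le2^{-\ell}$ such that, for every $x\notin E$ and every certificate $q$ for $x$ of mass at most $k$,*

$$\Pr_{y\sim D}\big[\,\exists\,T\subseteq H_q:\ |T|\le r,\ \ y[T\leftarrow x]\in A\,\big]\ge1-\varepsilon.\tag{4}$$

Under either of two further conditions, $T$ need not be chosen.

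**Theorem 2** (Background invariance)**.** *Keep the setting of Theorem 1.*

1) *(Monotone classifiers.) Suppose $\Omega$ is totally ordered and $A$ is closed under increasing pixels. Let $x\notin E$ have a certificate $q$ of mass at most $k$. Form $Z$ from $y\sim D$ by replacing $y_i$ with $\max(x_i,y_i)$ for all $i\in H_q$. Then $\Pr[Z\in A]\ge1-\varepsilon$.*

2) *(Template triggers.) Let $A$ be arbitrary and fix $v\in\Omega^n$. There is a set $E_v$ with $D(E_v)\le2^{-\ell}$ for which the following holds. Let $x\notin E_v$ have a certificate $q$ of mass at most $k$ such that $x_i=v_i$ whenever $q_i>\tau/(2k)$. Then $Z=y[H_q\leftarrow x]$ satisfies $\Pr[Z\in A]\ge1-\varepsilon$.*

*In both cases, let $\phi$ be a representation whose range has diameter at most $1$, and whose values on $A$ have diameter at most $\sigma$. Then*

$$\mathbb E\|\phi(Z)-\mathbb E\phi(Z)\|_2^2\le\sigma^2/2+\varepsilon.\tag{5}$$

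For binary pixels, part 1 pastes the white pixels of $x$ in $H_q$. In part 2, the location and shape of the trigger may vary with the host, and the faint part of the mask is unrestricted.

The indicator of the target label has $\sigma=0$. The dispersion score of [1], computed on $m$ independent backgrounds from $D$, has expectation $m-1$ times the left side of (5). If backgrounds are conditioned on lying outside $A$, as in [1], the failure probability $\varepsilon$ becomes at most $\varepsilon/(1-D(A))$.

Poisoned inputs are rare under $D$, which is why the exponential bound on $D(E)$ matters.

**Corollary 1** (Adaptive attacks)**.** *Let poisoned inputs follow a distribution $P$ with $P(x)\le2^\kappa D(x)$ for all $x$, and take $\ell\ge\kappa+\log_2(1/\delta)$. With probability at least $1-\delta$ over $x\sim P$, Algorithm 1 either correctly reports that $x$ is $k$-fragile or returns a site satisfying (3) and (4). Theorem 2 transfers to $P$ in the same way.*

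*If every pixel value has probability at least $p_0>0$, then any attack that changes at most $m$ pixels of a host drawn from $D$ satisfies the density bound with $\kappa=m\log_2(n/p_0)$. The changes may depend arbitrarily on the host.*

## IV. Analytical Evaluation

### A. Setup

We report no experiments. We test the bounds on explicit classifiers and then compare them with known inequalities. The examples use uniform binary pixels.

### B. Sharpness of the Thresholding Rule

Let $A$ be majority on an odd number $n$ of pixels, and put $k=\sqrt n$. Suppose $x$ has $(n-1)/2+j$ ones, with $j\ge\sqrt n$. The probability of this event tends to $0.022\ldots>2^{-6}$. Giving weight $1/j$ to each one of $x$ yields a certificate of mass at most $k$. Then:

- A threshold of at least $1/k$ gives the empty site, which succeeds with probability $1/2$.
- Every nonempty threshold set has more than $k^2/2$ pixels.
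- With probability tending to $0.158\ldots$, a background needs at least $k/2$ changes to enter $A$.

Thus, for $\ell=6$ and $\varepsilon=0.1$, none of the orders $\tau=\Theta(1/k)$, $|H_q|=O(k^2)$ and $r=O(k)$ can be improved for this rule.

The exceptional set is also necessary. The all-ones image has a certificate of mass below $2$, yet transferring its label needs $\Omega(\sqrt n)$ pixels.

### C. Sites versus Influential Pixels

Split the pixels into $N\approx2^w\ln2$ blocks of size $w$. Let $A$ be the event that some block is all ones, which is the Tribes function. Each input in $A$ has a certificate of mass $w$, and its site is a working patch. Yet each pixel has influence only $O(\log n/n)$.

The complement of $A$ has the same total influence, $O(\log n)$. To force it with probability $3/4$, a site must meet at least half of the blocks when $n$ is large. Small total influence therefore cannot replace robustness in Theorem 1.

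### D. Connection to Concentration of Measure

For nonempty $Y\subseteq\Omega^n$, let $d_\infty(x,Y)$ be the minimum of $\max_i\Pr[W_i\ne x_i]$ over random $W\in Y$. On the Boolean cube this is the $\ell_\infty$ distance from $x$ to the convex hull of $Y$.

Call $Y$ **$(s,\varepsilon)$-resilient** if the following holds for every $H$ with $|H|\le s$. With probability greater than $\varepsilon$, an image $y\sim D$ stays in $Y$ however its pixels in $H$ are set.

**Corollary 2.** *If $D$ is a product distribution and $Y$ is $(s,\varepsilon)$-resilient, then for $0<t\le1$,*

$$D\{x:d_\infty(x,Y)\ge t\}\le2^{\,1-t\sqrt{\varepsilon s}/6}.$$

So, on product spaces, concentration in the sense sought by Lovett and Zhang can fail only when a small coalition of pixels controls the event.

Theorem 1 also gives a polynomial two-sided bound. Suppose the $k$-robust inputs have probability above $2^{-\ell}$, so that some site $H$ satisfies (4). Suppose also that, with probability at least $2\varepsilon$, the background $y$ lies outside $A$ and has a certificate $p^y$ for the complement of $A$. Set $p^y=0$ otherwise. Then $p^y(H)\ge1$ with probability at least $\varepsilon$, and hence

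$$\max_i\mathbb E\,p^y_i\ge\frac{\varepsilon^2}{36k^2\ell^2}.$$

A coordinate of large average certificate weight is what the decision trees of [13] query. Their two-sided tail bound is sharper than the one obtained this way.

### E. Comparison with Prior Results

**TABLE I. Size bounds at fixed error levels.**

| Result | Hypothesis | Conclusion | Size |
|---|---|---|---|
| [15], [16] | total influence $k$ (monotone in [16]) | junta or DNF approximation | $2^{O(k)}$ |
| [10], [13] | mass $k$ on both sides | influential variable, decision tree | $\mathrm{poly}(k)$ |
| Proposition 2 | mass $k$ on one side | fixed patch | $(k\log n)^{O(k)}$ |
| Theorem 1 | mass $k$ on one side | trigger site | $O(k^2)$ |
| Theorem 2 | as above, monotone or template | fixed overlay or patch | $O(k^2)$ |

## V. Discussion and Limitations

For independent pixels, an attacker whose poisoned inputs have bounded density cannot make them both robust and non-transferable. Hiding the trigger behind host-dependent checks may affect which pixels must be copied, but those pixels stay inside one small site.

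Independence is used in the proof to exchange pixels between two images, and natural images do not satisfy it. A "pixel" may be any independent block or latent variable, provided robustness and pasting are defined in the same coordinates.

A site need not coincide with the pixels the attacker changed, since the host may contain a natural trigger. A perturbation that witnesses fragility removes the target label but need not restore the true one. For a general model, exhaustive search for $T$ in (4) can take $(|H_q|+1)^r$ evaluations per background. Finally, the constants in (3) make the bound uninformative for small images.

## VI. Conclusion and Future Work

For independent pixels, robustness of a prediction forces a small transferable site at all but a rare set of inputs, whatever the classifier. For monotone classifiers and template triggers, it forces the background invariance on which dispersion-guided localization relies.

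We were not able to prove that one fixed patch of size $\mathrm{poly}(k)$ suffices for every classifier. This is the main remaining question. It is also open whether a site can be found with polynomially many black-box queries, and whether a rule other than thresholding achieves size nearly linear in $k$.

## Appendix

### A. Proof of Theorem 1

The proof has three parts: an inequality on the Boolean cube, its transfer to product distributions, and a growth argument.

For $u\in\{0,1\}^n$, let $u^S$ be $u$ with the coordinates in $S$ flipped, and let $\bar u=u^{[n]}$. For $B\subseteq\{0,1\}^n$, put $\partial_iB=\{u\in B:u^{\{i\}}\notin B\}$.

Call $u\in B$ **stranded** if there is a set $H\subseteq[n]$, which may depend on $u$, such that

- (a) $u^S\in B$ for all $S\subseteq[n]\setminus H$ with $|S|\le r$;
- (b) $\bar u^{\,T}\notin B$ for all $T\subseteq H$ with $|T|\le r$.

**Lemma 1.** *If $B$ has $N$ stranded points, then $(r+1)N\le\sum_i|\partial_iB|$.*

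*Proof.* Assume $B\ne\emptyset$. Let $t_1,\dots,t_n$ be indeterminates, and write $t^S=\prod_{i\in S}t_i$. The *order* of a polynomial is the least total degree of its monomials, with order $\infty$ for zero. Multiplication by a polynomial with constant term $1$ preserves the homogeneous part of least degree.

For every $u\in\{0,1\}^n$, define a row indexed by $z\in B$:

$$R_u(z)=\prod_{i:\,u_i=z_i}t_i.$$

Let $M$ be the square matrix with rows $R_u$, $u\in B$. Only the identity permutation contributes the monomial $(t_1\cdots t_n)^{|B|}$ to $\det M$, so $\det M\ne0$.

Factoring one coordinate at a time gives, for every $J\subseteq[n]$,

$$\sum_{S\subseteq J}(-1)^{|S|}t^SR_{u^S}(z)=\prod_{i\in J}(1-t_i^2)\,\mathbf 1[z_i\ne u_i]\cdot\prod_{i\notin J,\ z_i=u_i}t_i.\tag{6}$$

Indeed, a coordinate $i\in J$ contributes $t_i-t_i\cdot1=0$ if $z_i=u_i$, and $1-t_i\cdot t_i$ otherwise.

*Step 1: the order of $\det M$ is at most $\sum_i|\partial_iB|$.* Let $\prod_it_i^{s_i}$ be a monomial of least degree in $\det M$, and fix $i$. For all $u\in B\setminus\partial_iB$ simultaneously, replace $R_u$ by $R_u-t_iR_{u^{\{i\}}}$. This multiplies $M$ on the left by a matrix that equals the identity at $t=0$. The least-degree part of the determinant is therefore unchanged.

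By (6) with $J=\{i\}$, each replaced row is $1-t_i^2$ times a row that does not involve $t_i$. Remove these factors, which again preserves the least-degree part. Now $t_i$ occurs only in the rows indexed by $\partial_iB$, with degree at most one in each entry. Hence $s_i\le|\partial_iB|$. Summing over $i$ proves the claim.

*Step 2: the order of $\det M$ is at least $(r+1)N$.* Start again from $M$. For all stranded $u$ simultaneously, with $J=[n]\setminus H$ for the set $H$ belonging to $u$, replace $R_u$ by

$$R'_u=\sum_{S\subseteq J,\ |S|\le r}(-1)^{|S|}t^SR_{u^S}.$$

By (a), only rows of $M$ are used. The transformation is the identity at $t=0$, so the order of the determinant is unchanged.

The entry $R'_u(z)$ differs from (6) by a polynomial of order at least $r+1$. The expression (6) vanishes unless $z=\bar u^{\,T}$ for some $T\subseteq H$, in which case it is divisible by $t^T$. Since $z\in B$, condition (b) forces $|T|\ge r+1$. Thus every entry in each of the $N$ replaced rows has order at least $r+1$. This proves Step 2 and the lemma. □

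Now let $B\subseteq\Omega^n$. Call a pair $(w,y)$ **stranded for $B$** if $w\in B$ and there is a set $H$ such that

- (a′) $w[S\leftarrow y]\in B$ for all $S\subseteq[n]\setminus H$ with $|S|\le r$;
- (b′) $y[T\leftarrow w]\notin B$ for all $T\subseteq H$ with $|T|\le r$.

**Lemma 2.** *For independent $w,y\sim D$,*

$$(r+1)\Pr[(w,y)\text{ is stranded for }B]\le\sum_i\Pr\big[w\in B,\ w[\{i\}\leftarrow y]\notin B\big].$$

*Proof.* Draw independent $z^0,z^1\sim D$ and an independent uniform $u\in\{0,1\}^n$. Define $\psi(u)_i=z^{u_i}_i$. Since $D$ is a product distribution, $w=\psi(u)$ and $y=\psi(\bar u)$ are independent samples from $D$. Moreover,

$$\psi(u^S)=w[S\leftarrow y],\qquad\psi(\bar u^{\,T})=y[T\leftarrow w].$$

For fixed $z^0,z^1$, apply Lemma 1 to $\psi^{-1}(B)$. Divide by $2^n$ and average over $z^0,z^1$. □

**Lemma 3.** *Let $X\subseteq\Omega^n$ be nonempty. Give each $x\in X$ a nonnegative mask $q^x$ of mass at most $k$, with site $H_x$, and define*

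$$d(w)=\min_{x\in X}q^x(\Delta(x,w)).$$

*Suppose that for every $x\in X$,*

$$\Pr_{y\sim D}\big[\,d(y[T\leftarrow x])>\tfrac12\ \text{ for all }T\subseteq H_x\text{ with }|T|\le r\,\big]\ge\varepsilon.\tag{7}$$

*Then $D(X)\le2^{-\ell}$.*

*Proof.* Put $B_a=\{w:d(w)\le a\}$ and $h=r\tau=1/(4\ell)$. For each $w$, fix a minimizer $x(w)$ in the definition of $d(w)$. We show that

$$D(B_{a+2h})\ge2D(B_a)\qquad\text{for }0\le a\le\tfrac12-2h.\tag{8}$$

Fix $b\in[a+h,a+2h]$ and $w\in B_a$. Write $x=x(w)$, and let

$$H=\{i\in H_x:w_i=x_i\}.$$

Consider a pixel $i\notin H$. If $w_i\ne x_i$, changing it cannot increase $q^x(\Delta(x,\cdot))$. Otherwise $q^x_i\le\tau$. So changing at most $r$ pixels outside $H$ leaves $d$ at most $a+r\tau\le b$. Condition (a′) for $B_b$ therefore holds for every $y$.

For $T\subseteq H$ we have $y[T\leftarrow w]=y[T\leftarrow x]$. Since $b\le1/2$, hypothesis (7) gives (b′) with probability at least $\varepsilon$ over $y$. This holds for each $w\in B_a$, so Lemma 2 yields

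$$(r+1)\,\varepsilon\,D(B_a)\le\sum_i\Pr\big[d(w)\le b<d(w[\{i\}\leftarrow y])\big].\tag{9}$$

Integrate (9) over $b\in[a+h,a+2h]$. For fixed $w,y,i$, the set of $b$ for which the event on the right occurs is empty unless $w\in B_{a+2h}$. Its length is at most $q^{x(w)}_i$, because

$$d(w[\{i\}\leftarrow y])\le d(w)+q^{x(w)}_i.$$

These weights sum to at most $k$. Hence

$$h(r+1)\,\varepsilon\,D(B_a)\le k\,D(B_{a+2h}).$$

By (2), $h(r+1)\varepsilon\ge2k$, which proves (8).

Apply (8) at $a=0,2h,\dots,2(\ell-1)h$. Since $X\subseteq B_0$, we obtain $1\ge D(B_{1/2})\ge2^\ell D(X)$. □

*Proof of Theorem 1.* Let $E$ consist of all $x$ that have a certificate of mass at most $k$ for which (4) fails. We may assume $E\ne\emptyset$. Choose one such certificate $q^x$ for each $x\in E$, and define $d$ with $X=E$.

By (1), every $w\notin A$ has $d(w)\ge1$. The failure of (4) therefore implies (7), and Lemma 3 gives $D(E)\le2^{-\ell}$. □

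### B. Proof of Theorem 2

*Part 1.* For every $T\subseteq H_q$, the image $Z$ is coordinatewise at least $y[T\leftarrow x]$. Since $A$ is closed under increasing pixels, (4) gives the claim.

*Part 2.* Let $E_v$ consist of all $x$ that have a certificate satisfying the hypothesis but not the conclusion. Assume $E_v\ne\emptyset$, choose one such $q^x$ for each, and define $d$ with $X=E_v$. We claim that, for $x\in E_v$ and $T\subseteq H_x$,

$$d(y[T\leftarrow x])\le\tfrac12\quad\Longrightarrow\quad y[H_x\leftarrow x]\in A.\tag{10}$$

Let $x'\in E_v$ attain $d(y[T\leftarrow x])$. Copying the remaining pixels of $H_x$ creates new disagreements with $x'$ only at pixels $i\in H_x$ with $x'_i\ne x_i$. At such a pixel $x_i=v_i$, because $q^x_i>\tau>\tau/(2k)$. Thus $x'_i\ne v_i$, and so $q^{x'}_i\le\tau/(2k)$.

By (3), these pixels have total $q^{x'}$-weight less than $1/2$. Hence $q^{x'}(\Delta(x',y[H_x\leftarrow x]))<1$, and (1) proves (10).

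For $x\in E_v$, the right side of (10) fails with probability greater than $\varepsilon$. So (7) holds, and Lemma 3 gives $D(E_v)\le2^{-\ell}$.

*Dispersion.* Let $Z'$ be an independent copy of $Z$. Both lie in $A$ except with probability at most $2\varepsilon$. Therefore

$$\mathbb E\|\phi(Z)-\mathbb E\phi(Z)\|_2^2=\tfrac12\,\mathbb E\|\phi(Z)-\phi(Z')\|_2^2\le\tfrac12(\sigma^2+2\varepsilon).\qquad\square$$

### C. Proofs of the Propositions

*Proposition 1.* Let $p$ range over probability vectors on $[n]$, and let $W$ range over random images outside $A$. The finite minimax theorem gives

$$\min_W\max_i\Pr[W_i\ne x_i]=\max_p\min_{w\notin A}p(\Delta(x,w)).$$

The input is $k$-robust exactly when this value is at least $1/k$. In that case $kp$ is a certificate for an optimal $p$. Conversely, normalizing a certificate of mass at most $k$ gives a vector $p$ of value at least $1/k$. □

*Proposition 2.* We use Talagrand's inequality [8]. For a product measure $\mu$, a nonempty set $Y$, and

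$$d_T(x,Y)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{w\in Y}\alpha(\Delta(x,w)),$$

it states that $\mu(Y)\,\mu\{d_T(\cdot,Y)\ge u\}\le e^{-u^2/4}$.

Write $L=\ln\frac{2(n+1)}{\varepsilon\delta}$. Suppose $x$ has a certificate $q$ of mass at most $k$ but no set $H$ as claimed. For some $j\in\{1,\dots,\lceil2k\rceil\}$, the weights in $(\Lambda^{-j-1},\Lambda^{-j}]$ sum to at most $1/2$. Let $H=\{i:q_i>\Lambda^{-j}\}$, so that $|H|\le k\Lambda^j$.

Let $Y$ be the set of completions of $x_H$ that lie outside $A$. By the assumption on $x$, its measure exceeds $\varepsilon$. Every completion in $Y$ differs from $x$ on pixels of weight at most $\Lambda^{-j-1}$ whose weights sum to at least $1/2$. The vector of all weights at most $\Lambda^{-j-1}$ has squared $\ell_2$ norm at most $k\Lambda^{-j-1}$. Hence

$$d_T(x_{[n]\setminus H},Y)^2\ge\Lambda^{j+1}/(4k)=8kL\Lambda^j.$$

For fixed $j$ and $H$, condition on $x_H$. Talagrand's inequality shows that this distance bound and $\mu(Y)>\varepsilon$ hold together with probability at most $\varepsilon^{-1}e^{-2kL\Lambda^j}$. There are at most $(n+1)^{k\Lambda^j}\le e^{kL\Lambda^j}$ choices of $H$. The total probability is at most

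$$\varepsilon^{-1}\sum_{j\ge1}e^{-kL\Lambda^j}\le2e^{-L}/\varepsilon\le\delta.\qquad\square$$

### D. Proofs of the Corollaries

*Corollary 1.* We have $P(E)\le2^\kappa D(E)\le\delta$, and likewise for $E_v$. The fragility report is correct by Proposition 1.

Suppose the attack changes at most $m\le n$ pixels. Its output can equal $x$ only if the host agrees with $x$ outside some set $S$ of size $m$. So

$$P(x)\le\sum_{|S|=m}\frac{D(x)}{\prod_{i\in S}D_i(x_i)}\le(n/p_0)^m\,D(x).\qquad\square$$

*Corollary 2.* Take $A=\Omega^n\setminus Y$, $k=1/t$ and $\ell=\lfloor t\sqrt{\varepsilon s}/6\rfloor$. If $\ell=0$, the bound is trivial. Otherwise, every $x$ with $d_\infty(x,Y)\ge t$ has a certificate of mass at most $k$ by Proposition 1. Its site has at most $s$ pixels by (3), so resilience rules out (4). All such $x$ therefore lie in $E$, and

$$D(E)\le2^{-\ell}\le2^{\,1-t\sqrt{\varepsilon s}/6}.\qquad\square$$
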